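# Bandits with Vanishing Optimal Arms: The Exact Cost of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit problem of Kalvit and Zeevi, in which an arm queried from a reservoir at time $t$ is optimal with a vanishing probability $\alpha(t)$. We show that with three or more arm-types, the best regret achievable without knowledge of the horizon $n$ is of order
$$\rho(n)=\sum_{t=1}^n\frac{1}{1+\alpha(1)+\dots+\alpha(t)}$$
for every non-increasing, non-summable, vanishing $\alpha$. Under polynomial decay we also determine the leading constant. For $\alpha(t)=ct^{-\gamma}$ with $0<\gamma<1$, the optimal anytime regret is of order $n^\gamma$, while a known horizon permits $(\log n)^{1/(1-\gamma)}$. Knowing the reward gaps does not reduce this exponential separation. If $\alpha$ is unknown, one horizon-aware policy has sub-linear regret whenever $\sum_t\alpha(t)=\infty$, and no anytime policy does.

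## 1 Introduction

**Background.** In a countable-armed bandit, the decision maker (DM) either replays an arm she holds or draws a new one from a reservoir with $K$ arm-types [11]. Kalvit and Zeevi [12] let the probability $\alpha$ of drawing an optimal arm decay, either with time (an *exogenous* reservoir) or with the number of queries (an *endogenous* one). They formulate the problem for a known finite $K$ and analyze $K=2$. They show that sub-linear regret requires $\sum_t\alpha(t)=\infty$.

**Two rates and a question.** For an exogenous reservoir with $\alpha(t)=ct^{-\gamma}$, they give two policies. The first knows the horizon and a lower bound on the reward gap, and has regret $O((\log n)^{1/(1-\gamma)})$. The second knows neither, and has regret $O(n^\gamma\log n)$. They regard the horizon as removable by a doubling trick, attribute the difference to knowledge of the gap, and ask whether it is fundamental.

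**Challenges due to a third type.** With two types, observing two different means certifies that the better one is optimal. With three, a DM who has observed two means cannot tell whether the missing type is better than both or is a rare inferior one. She must keep querying. If she knows the horizon, she can make all the necessary queries at the start, while the reservoir is rich. Otherwise she must keep returning to a poorer reservoir.

**Contributions.** We show that for $K\ge3$ the separation between the two rates is fundamental, and that the horizon causes it.

1. The optimal anytime regret is of order $\rho(n)$ for every decay profile (Theorems 1 and 2). The lower bound holds with known $K$, known gaps and noiseless rewards. The upper bound uses none of these.
2. Under polynomial decay, the leading constant is the expected loss on a single query, so noise has no first-order cost. For $\gamma\in(1/2,1]$, the worst-case constant is exactly $1$ (Corollary 1).
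3. With a known horizon, the first rate in [12] is achievable for every $K$ without knowledge of the gap. It cannot be improved for $K\ge3$ (Theorem 3).
4. No anytime policy has sub-linear regret for all non-summable $\alpha$, although a horizon-aware policy does (Theorem 4). This obstruction and the exponential separation both disappear for endogenous reservoirs (Theorem 5).

For exogenous reservoirs with $K\ge 3$, the optimal rates are as follows.

| $\alpha(t)$ | Known horizon | Anytime, $\rho(n)$ |
|---|---|---|
| $ct^{-\gamma}$, $0<\gamma<1$ | $(\log n)^{1/(1-\gamma)}$ | $\frac{1-\gamma}{c\gamma}\,n^\gamma$ |
| $c/t$ | $n^{1/(1+c)}$ | $n/(c\log n)$ |

Here an anytime rate is called optimal if regret $O(\rho(n))$ is achievable and $o(\rho(n))$ is not. Our lower bounds do not apply to a DM who is certain that $K=2$.

### 1.1 Related literature

**Bandits with finitely many types.** For static reservoirs with known $K$, logarithmic regret is achievable [11, 13]. The latter paper also uses convexity to derive a lower bound for policies whose queries are non-adaptive. Our lower bounds use convexity too, together with the two-instance reasoning of Lai and Robbins [14], and apply to adaptive policies.

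**Bandits with many optimal arms.** The closest technical antecedent is de Heide et al. [7]. For a static reservoir with arbitrary inferior types and a known horizon, they obtain regret of order $(\log n)/\alpha$ and show that one cannot adapt to $\alpha$ at that rate. We borrow their idea of running UCB at a modest confidence level, so that just one optimal arm needs a valid confidence bound. Horizon-free confidence bounds appear earlier in [10], and growing the set of arms on a schedule appears in [16]. Ballooning bandits [8] also favor early arms, but arms there arrive without being queried and the policy uses the horizon.

**Bandits with an unknown horizon.** In stationary problems, doubling tricks preserve poly-logarithmic or polynomial regret bounds up to constants [3]. Known costs of an unknown horizon include constant factors [9] and heavier regret tails [15]. Impossibility results exist for models in which the optimal action itself depends on the horizon [1, 6]. In our problem, arm means never change and the same type is optimal at every horizon.

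### 1.2 Outline of the paper

Section 2 states the model and Section 3 introduces the policy. Section 4 gives matching bounds for the two reservoir models, and Section 5 concludes. All proofs are in the technical appendix.

## 2 Problem formulation

**Primitives.** An instance $\nu$ has finitely many arm-types, at least two, with distinct means $\mu_k$. The largest mean is $\mu^*$ and the smallest positive gap $\mu^*-\mu_k$ is $\Delta$. Rewards lie in $[0,1]$. Different arms are independent. Given its type $k$, an arm's rewards are independent with mean $\mu_k$.

**Reservoir access.** In each period the DM plays either an arm queried earlier or a newly queried one. Types are unobserved. The instance specifies probabilities $p_k(\cdot)$, which are used in one of two ways [12].

**Model 1 (Exogenous reservoir).** A query at time $t$ returns type $k$ with probability $p_k(t)$.

**Model 2 (Endogenous reservoir).** The $j$-th query returns type $k$ with probability $p_k(j)$.

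Model 1 is in force unless stated otherwise. The expected loss on a query is
$$d(t)=\sum_kp_k(t)(\mu^*-\mu_k),\qquad\text{and we put}\qquad \bar d(\nu)=\limsup_{t\to\infty}d(t).$$

**Decay profiles.** A *profile* is a non-increasing sequence $\alpha(t)\in(0,1)$ with $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$. Let $\mathcal E(\alpha)$ be the class of instances whose optimal type has probability at least $\alpha(t)$ for all $t$. Define
$$A(t)=1+\sum_{s\le t}\alpha(s),\qquad \rho(n)=\sum_{t\le n}\frac1{A(t)},\qquad \lambda=\limsup_{t\to\infty}\frac{t\alpha(t)}{A(t)}\in[0,1].$$
For $\alpha(t)=ct^{-\gamma}$ with $c\in(0,1)$ and $\gamma\in(0,1]$, we have $\lambda=1-\gamma$.

**Admissible controls.** Policies are non-anticipating and may randomize. A *horizon-aware* policy may depend on $n$, and an *anytime* policy may not. The pseudo-regret is the sum of the gaps of the first $n$ arms played, and $R_n(\nu)$ is its expectation. We write $q_t$ for the indicator of a query at time $t$, and $J_t=\sum_{s\le t}q_s$.

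## 3 A UCB-based policy with delayed release

Let $N_i$ be the number of past plays of arm $i$, and let $\hat\mu_{i,s}$ be the average of its first $s$ rewards.

> **Algorithm 1 (Delayed-release UCB).**
>
> **Input:** Deterministic query times $1=t_1<t_2<\cdots$, release times $u_i\ge t_i$, confidence levels $\delta_i\in(0,1/2]$, and a switch $\kappa\in\{0,1\}$.
>
> At each time $t$:
> 1. If $t=t_i$ for some $i$, query and play a new arm, labeled $i$.
> 2. Otherwise, among the arms with $u_i<t$, play one that maximizes
> $$\hat\mu_{i,N_i}+c_i(N_i)-\kappa\sqrt{u_i/t},\qquad\text{where } c_i(s)=\sqrt{\frac{\log(2s^2/\delta_i)}{2s}}.$$
> If there is no such arm, play arm 1.

**Policy dynamics.** An arm is played once when it is acquired and is then shelved until its release. Under the schedule that attains the sharp constant, almost all acquired arms are still shelved at any given time. Testing therefore costs much less than acquisition. When $\kappa=1$, recently released arms also carry a penalty, which limits the effort spent on resolving small gaps.

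**Operating principle.** The following heuristic motivates the schedule. Let $F$ be the probability of holding no optimal arm. Querying at rate $r$ costs order $r$ per period and gives $F'=-\alpha rF$. Balancing the two losses by taking $r=F$ gives $(1/F)'=\alpha$, so $r=1/A$.

The upper bounds all follow from one inequality. Put
$$\psi(x,\delta)=\frac1x\log\frac{e}{x\delta},\qquad F(t)=\exp\Big(-\sum_{i:\,u_i<t}(1-\delta_i)\alpha(t_i)\Big).$$

**Proposition 1 (Costs of acquisition, failure and testing).** *There is an absolute constant $C_0$ such that Algorithm 1 satisfies the following on every $\nu\in\mathcal E(\alpha)$. If $\kappa=0$, then for every $x\in(0,1]$,*
$$R_n(\nu)\le\sum_{t_i\le n}d(t_i)+\sum_{t\le n}F(t)+C_0\sum_{u_i<n}\psi(x,\delta_i)+nx\mathbf 1\{x>\Delta\}.\tag{1}$$
*If $\kappa=1$, then*
$$R_n(\nu)\le\sum_{t_i\le n}d(t_i)+\sum_{t\le n}\frac1{\sqrt t}\Big(2+\sum_{s\le t}\frac{F(s)}{\sqrt s}\Big)+C_0\sum_{u_i<n}\psi\Big(\sqrt{u_i/n},\delta_i\Big).\tag{2}$$
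*Under Model 2, the same holds with $d(i),\alpha(i)$ in place of $d(t_i),\alpha(t_i)$.*

## 4 Achievable performance in the two reservoir models

Fix any four reward laws with means $\mu_0>\mu_1>\mu_2>\mu_3$, and write $\Delta=\mu_1-\mu_2$. Given sequences $\alpha,\beta,\eta$ in $(0,1)$, define three instances with i.i.d. rewards.

- In $\nu^\circ$, a query at time $t$ returns type 1 with probability $\beta(t)$ and type 2 otherwise.
- In $\nu^+$, an arm is drawn as in $\nu^\circ$ and is replaced by a type-0 arm with probability $\alpha(t)$.
- In $\nu^-$, an arm is drawn as in $\nu^\circ$. If it has type 2, it is replaced by a type-3 arm with probability $\eta(t)$.

We take $\beta=\alpha$ except in Theorem 4. Then $\nu^+$ and $\nu^-$ each have exactly three types, and the optimal type has probability exactly $\alpha(t)$. If the four means are equally spaced, the two instances also have the same gaps. The DM may know the whole construction, except which of the two she faces.

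Any policy can be run on $\nu^\circ$. We write $\mathbb P$ and $\mathbb E$ for that run.

**Proposition 2 (Unseen types).** *For every policy and every $n$,*
$$R_n(\nu^+)\ge(\mu_0-\mu_1)\sum_{t\le n}\mathbb E\prod_{s\le t}(1-\alpha(s))^{q_s},\tag{3}$$
$$R_n(\nu^-)\ge\Delta\sum_{t\le n}(1-\beta(t))\,\mathbb E\Big[q_t\prod_{s<t}(1-\eta(s))^{q_s}\Big].\tag{4}$$

**Remark.** Replacing type 2 by a fixed mixture of $K-2$ types with means in $(\mu_3,\mu_2]$ leaves the proof unchanged. The lower bounds in all our theorems therefore extend to each known $K\ge3$.

### 4.1 Exogenous reservoirs

**Theorem 1 (Lower bound for anytime policies).** *Let $\alpha$ be a profile and consider any anytime policy.*

1. *Let $\varepsilon=\sum_t\eta(t)<1$ and $\theta>0$. If $\limsup_nR_n(\nu^-)/\rho(n)<\theta(1-\varepsilon)\Delta$, then $R_n(\nu^+)=\Omega\big(\sum_{t\le n}A(t)^{-\theta}\big)$. In particular, $R_n(\nu^+)=O(\rho(n))$ implies*
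$$\limsup_{n\to\infty}\frac{R_n(\nu^-)}{\rho(n)}\ge(1-\varepsilon)\Delta=(1-\varepsilon)\,\bar d(\nu^-).$$
2. *Let $\eta(t)=\alpha(t)/(4A(t))$, so that every type in $\nu^+$ and $\nu^-$ has non-summable probabilities. Then $R_n(\nu^+)=O(\rho(n))$ still implies $\limsup_nR_n(\nu^-)/\rho(n)>0$.*
3. *Let $\alpha(t)=ct^{-\gamma}$ and $\varepsilon=\sum_t\eta(t)<1$. If $R_n(\nu^+)=o(n)$, then with probability at least $1-\varepsilon$ the pseudo-regret on $\nu^-$ exceeds $n^\gamma/\log^2n$ for infinitely many $n$.*

**Discussion.** Part 2 shows that imposing the divergence condition of [12] on every type does not help. Part 3 shows that the polynomial cost occurs on typical sample paths, and that sub-linear regret on $\nu^+$ already forces it.

For the upper bound, take a non-decreasing sequence $w(t)\ge2$ and set
$$r(t)=\min\Big\{1,\frac{1+4/w(t)}{A(t)}\Big\},\qquad J_t=\Big\lceil\sum_{s\le t}r(s)\Big\rceil,\qquad u_i=t_iw(t_i),\qquad\delta_i=\frac1{w(t_i)}.\tag{5}$$
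The query times $t_i$ are the times at which $J_t$ increases. This schedule uses $\alpha$, but not $n$, $K$ or the gaps.

**Theorem 2 (Upper bound for Algorithm 1).** *Let $\alpha$ be a profile and use the schedule (5).*

1. *If $w\equiv2$ and $\kappa=0$, then for an absolute constant $C_1$ and every $\nu\in\mathcal E(\alpha)$,*
$$\limsup_{n\to\infty}\frac{R_n(\nu)}{\rho(n)}\le\frac{C_1}{\Delta}\log\frac e\Delta.$$
2. *If $\lambda<1$, $w=2+\sqrt{\log A}$ and $\kappa=0$, then for every $\nu\in\mathcal E(\alpha)$,*
$$\limsup_{n\to\infty}\frac{R_n(\nu)}{\rho(n)}\le\bar d(\nu).$$
3. *If $\lambda<1/2$, $w=2+\sqrt{\log A}$ and $\kappa=1$, then $\sup_{\nu\in\mathcal E(\alpha)}R_n(\nu)\le(1+o(1))\rho(n)$.*

Since $\varepsilon$ in Theorem 1.1 can be arbitrarily small, the constant in part 2 cannot be reduced by any fixed factor. Letting also $\Delta\uparrow1$ in Theorem 1.1 matches part 3.

**Corollary 1 (Exact worst-case anytime regret).** *If $\lambda<1/2$, in particular if $\alpha(t)=ct^{-\gamma}$ with $1/2<\gamma\le1$, then*
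$$\inf_{\text{anytime policies}}\ \limsup_{n\to\infty}\ \sup_{\nu\in\mathcal E(\alpha)}\frac{R_n(\nu)}{\rho(n)}=1.$$
*The value is the same if the supremum is restricted to instances with exactly three types.*

The conditions on $\lambda$ cannot be dropped, because noise matters when the decay is slow.

**Proposition 3 (Role of noise).**

1. *Let $\alpha(t)=1/(3+\log t)$, so that $\lambda=1$. Let $\nu^\circ$ have Bernoulli rewards with means $1/2$ and $1/2-\Delta$, where $0<\Delta\le1/4$. Every anytime policy with regret $O(\rho(n))$ on each instance of $\mathcal E(\alpha)$ has $\limsup_nR_n(\nu^\circ)/\rho(n)\ge1/21$, although $\bar d(\nu^\circ)=\Delta$.*
2. *Let $\alpha(t)=t^{-\gamma}/3$ with $0<\gamma<1/2$, so that $\lambda>1/2$. Every policy has $\sup_{\nu\in\mathcal E(\alpha)}R_n(\nu)=\Omega(\sqrt n)$, although $\rho(n)=o(\sqrt n)$.*

We next give the benchmark for a known horizon.

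**Theorem 3 (Horizon-aware policies).** *Let $\alpha(t)=ct^{-\gamma}$. Put $\phi(n)=(\log n)^{1/(1-\gamma)}$ if $0<\gamma<1$, and $\phi(n)=n^{1/(1+c)}$ if $\gamma=1$. The following hold under either model.*

1. *If $\sum_t\eta(t)<1$, every policy has $\max\{R_n(\nu^+),R_n(\nu^-)\}=\Omega(\phi(n))$.*
2. *A policy that uses only $n,c,\gamma$ has $R_n(\nu)=O(\phi(n))$ for every $\nu\in\mathcal E(\alpha)$. If $\gamma<1$, it also has $\sup_{\nu\in\mathcal E(\alpha)}R_n(\nu)=\tilde O(\sqrt n)$.*

**Comparison of theoretical performance.** For $\gamma<1$, removing the horizon raises the instance-dependent regret from poly-logarithmic to $n^\gamma$. For $1/2<\gamma<1$, it also raises the worst-case regret from $\tilde O(\sqrt n)$ to $n^\gamma$. So for $K\ge3$, no conversion to an anytime policy preserves these guarantees, even if it keeps all past arms and observations.

The policies of [12] do not use $\alpha$. The next result shows the cost of that requirement with three types.

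**Theorem 4 (Unknown reservoir distribution).** *Take $\beta\equiv1/2$ and $\sum_t\eta(t)<1$, so that half of all queries in $\nu^-$ return an optimal arm.*

1. *If an anytime policy has $R_n(\nu^-)=o(n)$, there is a profile $\alpha$ for which $R_n(\nu^+)=\Omega(n)$.*
2. *If it has $R_n(\nu^-)=O(n^b)$ with $0\le b<1$, then $R_n(\nu^+)=\Omega(n)$ for every $\alpha(t)=ct^{-\gamma}$ with $b<\gamma\le1$.*
3. *A single horizon-aware policy has regret $o(n)$ on every instance of $\mathcal E(\alpha)$, for every profile $\alpha$. Its regret is $n^{o(1)}$ whenever $\alpha(t)=ct^{-\gamma}$ with $\gamma<1$.*

Thus, over all power laws with unknown $\gamma<1$, the best regret exponent is $0$ with a known horizon and $1$ without it.

### 4.2 Endogenous reservoirs

Under Model 2, postponing a query does not lower its value.

**Theorem 5 (Anytime policies under Model 2).**

1. *For $\alpha(j)=cj^{-\gamma}$ with $0<\gamma<1$, an anytime policy that uses only $c,\gamma$ has regret $O((\log n)^{1/(1-\gamma)})$ on every instance of $\mathcal E(\alpha)$.*
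2. *A single anytime policy has regret $o(n)$ on every instance of $\mathcal E(\alpha)$, for every profile $\alpha$.*

**Discussion.** Part 1 matches Theorem 3.1, so the horizon does not affect the rate here. The same lower bound shows that the $O(\log n)$ guarantees of [12] for Model 2 cannot extend to three types for any $\gamma\in(0,1)$.

## 5 Concluding remarks

With at least three types, the cumulative supply $A(t)$ of optimal arms determines the anytime regret. The two rates in [12] reappear as the optimal rates with and without a known horizon, the second up to a logarithmic factor. We have not determined the instance-dependent constant when $\lambda=1$ or the exact worst-case regret when $\lambda\ge1/2$. Proposition 3 shows that testing costs enter in both regimes.

## Technical appendix: General organization

1. Appendix A collects facts about sequences.
2. Appendix B proves Proposition 2 and Theorem 1.
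3. Appendix C proves Proposition 1 and Theorem 2.
4. Appendix D proves Proposition 3.
5. Appendix E proves Theorems 3, 4 and 5.

Throughout, $a(t)=-\log(1-\alpha(t))$. This sequence is non-increasing, $a(t)/\alpha(t)\to1$, and $a(t)\le2\alpha(t)$ when $\alpha(t)\le1/2$. The constant $C$ may change from line to line and never depends on a time index.

## A Auxiliary results

Part 2 of the next lemma is a quantitative form of the Abel–Dini theorem [5].

**Lemma 1.** *Let $\alpha$ be a profile.*

1. *Let $f\ge0$ be non-increasing, and suppose that $\sum_{s\le k}(x_s-y_s)\le B$ for all $k\le t$. Then $\sum_{s\le t}f(s)(x_s-y_s)\le Bf(1)$.*
2. *We have $\log A(t)-1\le\sum_{s\le t}\alpha(s)/A(s)\le\log A(t)$. Moreover, $A(t)/t$ is non-increasing and $\rho(n)\to\infty$.*
3. *If $\lambda<\ell<1$, then for all $1\le s\le t$,*
$$A(t)\le C(t/s)^\ell A(s)\qquad\text{and}\qquad\rho(s)\le C(s/t)^{1-\ell}\rho(t).$$

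*Proof.* Part 1 is summation by parts.

For part 2, sum the inequalities
$$\frac{\alpha(s)}{A(s)}\le\log\frac{A(s)}{A(s-1)}\le\frac{\alpha(s)}{A(s-1)}\le\frac{\alpha(s)}{A(s)}+\frac1{A(s-1)}-\frac1{A(s)}.$$
The ratio $A(t)/t$ is non-increasing because $\alpha$ is. Also $\rho(n)\to\infty$ because $A(t)\le1+t$.

For part 3, note that $\alpha(k)/A(k-1)\le\ell/k$ for large $k$. Summing over $s<k\le t$ gives the first bound. Applying that bound twice gives
$$\rho(s)\le\frac C{A(s)}\sum_{k\le s}\Big(\frac sk\Big)^\ell\le\frac{Cs}{A(s)}\le C\Big(\frac st\Big)^{1-\ell}\frac t{A(t)}\le C\Big(\frac st\Big)^{1-\ell}\rho(t).\qquad\square$$

## B Lower bounds for anytime policies

### B.1 Proof of Proposition 2

Attach to each time $s$ an arm drawn from $\nu^\circ$, together with its reward sequence. Attach also an independent coin that decides replacement. It fires with probability $\alpha(s)$ for $\nu^+$ and $\eta(s)$ for $\nu^-$.

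Run the policy on $\nu^\circ$ and on the modified instance with the same internal randomness. The two runs agree until a coin fires at a query time. The run on $\nu^\circ$ is independent of the coins. Conditionally on that run, the product in (3) or (4) is therefore the probability that no coin has fired at a query time in the indicated range.

Suppose no such coin has fired through time $t$. Then the run on $\nu^+$ holds no type-0 arm and loses at least $\mu_0-\mu_1$ at time $t$. This gives (3).

Suppose no such coin has fired before $t$, and $q_t=1$. Then the run on $\nu^-$ also queries at $t$. Independently of the past, that query loses at least $\Delta$ with probability $1-\beta(t)$. This gives (4). $\square$

### B.2 Proof of Theorem 1

**Lemma 2.** *Let $G$ be an event of the run on $\nu^\circ$ with $\mathbb P(G)>0$. If $\limsup_n\mathbb E[J_n\mid G]/\rho(n)<\theta$, then $R_n(\nu^+)=\Omega\big(\sum_{t\le n}A(t)^{-\theta}\big)$. If also $\theta<1$, then $R_n(\nu^+)/\rho(n)\to\infty$.*

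*Proof.* There is $\theta'\in(0,\theta)$ with $\mathbb E[J_k\mid G]\le\theta'\rho(k)+C$ for every $k$. This is where we use that one policy serves all horizons. By Lemma 1.1, Lemma 1.2 and $a(s)/\alpha(s)\to1$,
$$\mathbb E\Big[\sum_{s\le t}a(s)q_s\Bigm|G\Big]\le\theta'\sum_{s\le t}\frac{a(s)}{A(s)}+C\le\theta\log A(t)+C.$$
Jensen's inequality gives
$$\mathbb E\prod_{s\le t}(1-\alpha(s))^{q_s}\ge\mathbb P(G)\,e^{-C}A(t)^{-\theta}.$$
Now apply (3). The last assertion follows because $A(t)^{1-\theta}\to\infty$ and $\rho(n)\to\infty$. $\square$

**Part 1.** The product in (4) is at least $1-\varepsilon$. Since $\alpha(t)\to0$ and $\rho(n)\to\infty$, the hypothesis implies $\limsup_n\mathbb EJ_n/\rho(n)<\theta$. Apply Lemma 2 with $G$ the whole space. If the displayed inequality in part 1 failed, we could take $\theta<1$, which would contradict $R_n(\nu^+)=O(\rho(n))$.

**Part 2.** Lemma 1.2 gives $\sum_t\eta(t)=\infty$, so all type probabilities are non-summable. Let $S_t=\prod_{s\le t}(1-\eta(s))^{q_s}$. Since $\eta\le1/2$,
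$$S_t\ge\exp\Big(-2\sum_{s\le t}\eta(s)\Big)\ge A(t)^{-1/2}.$$

Suppose that $R_n(\nu^-)=o(\rho(n))$. By (4),
$$\mathbb E[J_nS_n]=o(\rho(n)).\tag{6}$$
Hence $\mathbb EJ_s\le CA(t)^{1/2}\rho(s)$ for all $s\le t$. Lemma 1 then gives
$$\mathbb E\sum_{s\le t}\alpha(s)q_s\le CA(t)^{1/2}\log A(t).$$
Grouping the times $s$ according to $2^k\le A(s)<2^{k+1}$, we obtain
$$\mathbb E\sum_{s\ge1}\eta(s)q_s\le C\sum_{k\ge0}2^{-k}\,2^{k/2}(k+1)<\infty.$$

Thus $S_\infty>0$ almost surely. Choose $z>0$ such that $G=\{S_\infty\ge z\}$ has positive probability. By (6), $\mathbb E[J_n\mid G]=o(\rho(n))$. Lemma 2 with $\theta=1/2$ now contradicts $R_n(\nu^+)=O(\rho(n))$.

**Part 3.** By (3), $R_n(\nu^+)=o(n)$ forces $\prod_{s\ge1}(1-\alpha(s))^{q_s}=0$ almost surely. Equivalently, $\sum_s\alpha(s)q_s=\infty$ almost surely.

On a path with $J_n=O(n^\gamma/\log^2n)$, the $k$-th dyadic block of this sum is $O(k^{-2})$, so the sum converges. Hence $\limsup_nJ_nn^{-\gamma}\log^2n=\infty$ almost surely.

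By the strong law for bounded martingale differences, the fraction of queries that return type 2 tends to one. The conclusion therefore holds almost surely on $\nu^\circ$. With probability at least $1-\varepsilon$ no coin ever fires, and then the run on $\nu^-$ is the same. $\square$

## C Analysis of Algorithm 1

### C.1 Proof of Proposition 1

Call arm $i$ *good* if it is optimal and $\hat\mu_{i,s}+c_i(s)\ge\mu^*$ for all $s\ge1$. By Hoeffding's inequality [4], an optimal arm fails to be good with probability at most $\sum_s\delta_i/(2s^2)\le\delta_i$.

The query times are deterministic, so the arms are good independently of one another. Arm $i$ is good with probability at least $(1-\delta_i)\alpha(t_i)$. Let $U$ be the earliest release time of a good arm, with $U=\infty$ if there is none. Then
$$\Pr(U\ge t)\le F(t).$$

The query periods contribute $\sum_{t_i\le n}d(t_i)$ to the regret. Write $m_j$ and $\Delta_j$ for the mean and gap of arm $j$. Call a non-query period $t\le n$ a *test* of arm $j$ if $t>U$, arm $j$ is played, and $\Delta_j>2\kappa\sqrt{U/t}$.

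**Tests.** During a test, some released arm has index at least $\mu^*-\kappa\sqrt{U/t}$. If $s$ is the current sample count of arm $j$, it follows that
$$\hat\mu_{j,s}+c_j(s)-m_j\ge\frac{\Delta_j}2+\kappa\sqrt{u_j/n}\ge\frac{y_j}2,\tag{7}$$
where $y_j=\max\{\Delta_j,\kappa\sqrt{u_j/n}\}\in(0,1]$. Each value of $s$ occurs in at most one test of arm $j$.

Condition on the type of arm $j$. We have $c_j(s)\le y_j/4$ once $s$ exceeds an absolute constant times $y_j^{-2}\log(e/(y_j\delta_j))$. For such $s$, Hoeffding's inequality bounds the probability of (7) by $e^{-sy_j^2/8}$. These bounds sum to at most $8/y_j^2$.

Each test costs $\Delta_j\le y_j$. So the tests of arm $j$ have conditional expected cost at most $C_0\psi(y_j,\delta_j)$. Only arms with $u_j<n$ can be tested, and $\psi$ is decreasing in its first argument.

**The case $\kappa=0$.** A non-query period that is not a test incurs regret only if $t\le U$. Such periods contribute at most $\sum_{t\le n}F(t)$. Tests of arms with $\Delta_j\ge x$ contribute at most the third term of (1). Arms with $0<\Delta_j<x$ contribute at most $nx$, and they exist only if $x>\Delta$. This proves (1).

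**The case $\kappa=1$.** Tests contribute at most the third term of (2). Any other non-query period $t$ costs at most $2\sqrt{\min(U,t)/t}$. The expectation of this quantity is
$$\frac1{\sqrt t}\int_0^t\frac{\Pr(U\ge u)}{\sqrt u}\,du\le\frac1{\sqrt t}\Big(2+\sum_{s\le t}\frac{F(s)}{\sqrt s}\Big).$$
This proves (2).

Under Model 2, only the type distribution of arm $i$ changes. $\square$

### C.2 Proof of Theorem 2

For $t>w(1)$, let $\sigma(t)=\max\{s:sw(s)<t\}$. The arms released before $t$ are exactly those queried by time $\sigma(t)$, and $\sigma(t)\to\infty$. Since $\rho(1)\ge1/2$, we also have
$$J_t\le3\rho(t)+1\le5\rho(t).$$

**Lemma 3.** *For both $w\equiv2$ and $w=2+\sqrt{\log A}$, we have $F(t)=o(1/A(t))$. Consequently $\sum_{t\le n}F(t)=o(\rho(n))$.*

*Proof.* Write $\sigma=\sigma(t)$. The partial sums of $q_s-r(s)$ lie in $[0,1]$. Applying Lemma 1.1 to the two non-increasing sequences $\alpha$ and $\alpha/w$ gives
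$$-\log F(t)=\sum_{s\le\sigma}q_s\alpha(s)\Big(1-\frac1{w(s)}\Big)\ge\sum_{s\le\sigma}r(s)\alpha(s)\Big(1-\frac1{w(s)}\Big)-1.$$
The truncation in the definition of $r$ affects finitely many terms. Also $(1-x)(1+4x)\ge1+x$ for $0\le x\le1/2$. By Lemma 1.2,
$$-\log F(t)\ge\Big(1+\frac1{w(\sigma)}\Big)\log A(\sigma)-C.$$

By the maximality of $\sigma$, we have $t\le2\sigma w(\sigma+1)$. Since $A(t)/t$ is non-increasing, $A(t)\le2w(\sigma+1)A(\sigma)$. Therefore
$$A(t)F(t)\le Cw(\sigma+1)\exp\Big(-\frac{\log A(\sigma)}{w(\sigma)}\Big).$$
The right side tends to zero for either choice of $w$, because $A(\sigma)\to\infty$ and $A(\sigma+1)\le2A(\sigma)$. $\square$

**Part 1.** Apply (1) with $x=\Delta$, and use $J_n\le5\rho(n)$ and Lemma 3.

**Part 2.** Now $w(t)\to\infty$, so $J_n=(1+o(1))\rho(n)$. The first term of (1) is therefore at most $(\bar d(\nu)+o(1))\rho(n)$. The second term is $o(\rho(n))$ by Lemma 3.

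Take $x=\Delta$, fix $\ell\in(\lambda,1)$, and write $\sigma=\sigma(n)$. Since $\sigma/n<1/w(\sigma)$, Lemma 1.3 bounds the third term by
$$C_0J_\sigma\,\psi\Big(\Delta,\frac1{w(\sigma)}\Big)\le C\rho(n)\,\frac{\log(ew(\sigma)/\Delta)}{\Delta\,w(\sigma)^{1-\ell}}=o(\rho(n)).$$

**Part 3.** Fix $\ell\in(\lambda,1/2)$. The first term of (2) is at most $J_n=(1+o(1))\rho(n)$.

For the second term, Lemma 1.3 gives
$$\sum_{s\le t}\frac1{\sqrt s\,A(s)}\le\frac{C\sqrt t}{A(t)}\qquad\text{and}\qquad\frac{\sqrt t}{A(t)}\to\infty.$$
By Lemma 3, its $t$-th summand is therefore $o(1/A(t))$, and the whole term is $o(\rho(n))$.

For the third term, $u_i<n$ implies $w(t_i)<n/t_i$, and hence
$$\psi\Big(\sqrt{u_i/n},\delta_i\Big)\le\sqrt{n/t_i}\,\log(en/t_i).$$
Group the released arms according to $2^{-k-1}n<t_i\le2^{-k}n$. By Lemma 1.3, group $k$ has at most $C2^{-k(1-\ell)}\rho(n)$ members. It is empty unless $2^{k+1}>n/\sigma(n)>w(\sigma(n))$. The third term is thus at most
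$$C\rho(n)\sum_{k:\,2^{k+1}>w(\sigma(n))}(k+1)\,2^{-k(1/2-\ell)}=o(\rho(n)).$$

All three estimates depend only on $\alpha$, so they hold uniformly over $\mathcal E(\alpha)$. $\square$

## D Proof of Proposition 3

In both parts $\alpha\le1/3$. Take Bernoulli rewards with $(\mu_0,\mu_1,\mu_2)=(\frac12+\Delta,\frac12,\frac12-\Delta)$ and $\Delta\le1/4$. The Bernoulli divergence satisfies
$$\mathrm{kl}(\mu_2,\mu_0)\le\frac{4\Delta^2}{1/4-\Delta^2}\le22\Delta^2.$$

Obtain $\nu'$ from $\nu^\circ$ by converting a type-2 arm queried at time $t$ to type 0 with probability
$$v(t)=\frac{\alpha(t)}{1-\alpha(t)}\le\frac32\alpha(t)\le\frac12.$$
Then $\nu'\in\mathcal E(\alpha)$.

Augment the history through time $n$ with each queried arm's type *before* conversion. Let $D_n$ be the Kullback–Leibler divergence $\mathrm{KL}(P\|P')$, where $P$ and $P'$ are the laws of this history under $\nu^\circ$ and $\nu'$.

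The Bretagnolle–Huber inequality [2] states that $P(E^c)+P'(E)\ge\frac12e^{-D_n}$ for every event $E$. Let $E$ be the event that type-1 arms receive at least $n/2$ plays. This gives
$$R_n(\nu^\circ)+R_n(\nu')\ge\frac{n\Delta}4e^{-D_n}.\tag{8}$$

The likelihood ratio $dP'/dP$ is the product of $1-v(t)+v(t)L_t$ over the times $t\le n$ at which an arm of original type 2 is queried. Here $L_t$ is the likelihood ratio, of type 0 against type 2, of the rewards observed from that arm. By positivity of $L_t$ and concavity of the logarithm,
$$-\log\big(1-v(t)+v(t)L_t\big)\le\min\{3\alpha(t),\,-v(t)\log L_t\}.$$
By Wald's identity, the expected contribution of $-\log L_t$ is $\mathrm{kl}(\mu_2,\mu_0)$ times the expected number of plays of that arm. These expected numbers of plays sum to $R_n(\nu^\circ)/\Delta$.

**Part 1.** Use the first bound in the minimum for $t\le m$ and the second for $t>m$. Then
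$$D_n\le3\,\mathbb E\sum_{t\le m}\alpha(t)q_t+33\,\alpha(m)\,\Delta R_n(\nu^\circ).$$
Let $\theta>\limsup_nR_n(\nu^\circ)/\rho(n)$ and $m=\lceil n^\Delta\rceil$.

Each query loses at least $2\Delta/3$ in expectation, so $\mathbb EJ_t\le\frac{3\theta}{2\Delta}\rho(t)+C$. By Lemma 1 and $A(m)\le1+m$, the first term is at most $\frac92\theta\log n+C$.

Next, $A(t)\ge t\alpha(t)$ gives $\rho(n)\le(\frac12+o(1))\log^2n$. Also $\alpha(m)\le1/(\Delta\log n)$. So the second term is at most $(\frac{33}2+o(1))\theta\log n$.

Thus $D_n\le(21\theta+o(1))\log n$. Both regrets in (8) are $O(\log^2n)$, so $D_n\ge(1-o(1))\log n$. Hence $\theta\ge1/21$.

**Part 2.** Using the second bound for all $t$ gives $D_n\le11n\Delta^2$. Take $\Delta=1/(4\sqrt n)$ in (8). $\square$

## E Proofs of the remaining theorems

### E.1 Proof of Theorem 3

**Part 1.** Under Model 1, the $j$-th query occurs no earlier than time $j$. Proposition 2 therefore gives
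$$R_n(\nu^-)\ge C^{-1}\mathbb EJ_n,\qquad R_n(\nu^+)\ge C^{-1}n\,\mathbb E\exp\Big(-\sum_{j\le J_n}a(j)\Big).$$
The same inequalities hold under Model 2, by attaching the arms and coins in Appendix B.1 to queries instead of times.

Put $m=\lceil2\mathbb EJ_n\rceil$, so that $m\le3\mathbb EJ_n$. Markov's inequality gives $\mathbb P(J_n\le m)\ge1/2$. Hence
$$\max\{R_n(\nu^-),R_n(\nu^+)\}\ge C^{-1}\max\Big\{m,\ n\exp\Big(-\sum_{j\le m}a(j)\Big)\Big\}.$$

If $\gamma<1$, the sum is $O(m^{1-\gamma})$. So either $m=\Omega(\phi(n))$ or the second entry is at least $\sqrt n$.

If $\gamma=1$, the sum is at most $c\log m+C$, and $\max\{m,nm^{-c}\}\ge n^{1/(1+c)}$.

**Part 2.** Run Algorithm 1 with $m$ queries in total, $t_i=i$, $u_i=m$, $\delta_i=i/(2m)$ and $\kappa=0$. The two models coincide for this policy. Since $\sum_{i\le m}\log(1/\delta_i)\le2m$, inequality (1) gives, with an absolute constant $C$,
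$$R_n(\nu)\le\frac{Cm}x\log\frac ex+ne^{-h_m}+nx\mathbf 1\{x>\Delta\},\qquad h_m=\sum_{i\le m}\Big(1-\frac i{2m}\Big)\alpha(i).\tag{9}$$

If $\gamma<1$, then $h_m\ge cm^{1-\gamma}/2$. Take $m=\lceil(2c^{-1}\log n)^{1/(1-\gamma)}\rceil$, so that $ne^{-h_m}\le1$. The choices $x=\Delta$ and $x=n^{-1/2}$ give the two claims.

If $\gamma=1$, then $h_m\ge c\log m-c/2$. Take $m=\lceil n^{1/(1+c)}\rceil$ and $x=\Delta$. $\square$

### E.2 Proof of Theorem 4

Since $\beta\equiv1/2$, the run on $\nu^\circ$ does not depend on $\alpha$. By (4), $\mathbb EJ_n\le CR_n(\nu^-)$. By (3) and Jensen's inequality, $R_n(\nu^+)=\Omega(n)$ whenever
$$\mathbb E\sum_{t\ge1}\alpha(t)q_t<\infty.\tag{10}$$

**Part 1.** Since $\mathbb EJ_n=o(n)$, for each $k\ge1$ there is an integer $T_k\ge2^{k+1}$ with $\mathbb EJ_{T_k}\le2^{-k}T_k$. Set
$$\alpha(t)=\sum_{k\ge1}\frac{\mathbf 1\{t\le T_k\}}{T_k}.$$
This sequence is positive, non-increasing, at most $1/2$, and tends to zero. Each $k$ contributes $1$ to $\sum_t\alpha(t)$, so $\alpha$ is a profile. The left side of (10) equals $\sum_k\mathbb EJ_{T_k}/T_k\le1$.

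**Part 2.** The $k$-th dyadic block contributes $O(2^{-k(\gamma-b)})$ to (10), which is summable.

**Part 3.** Use (9) with $m=\lceil e^{\sqrt{\log n}}\rceil$ and $x=\Delta$. The first term is $n^{o(1)}$. For every profile, $h_m\ge(A(m)-1)/2\to\infty$, so the second term is $o(n)$. For a power law with $\gamma<1$, we have $h_m/\log n\to\infty$, so the second term tends to zero. $\square$

### E.3 Proof of Theorem 5

Take $u_i=t_i$, $\delta_i=1/2$ and $\kappa=0$. Under Model 2, inequality (1) with $x=\Delta$ gives
$$R_n(\nu)\le CJ_n+\sum_{t\le n}F(t),\qquad\text{where }F(t)=e^{-(A(i)-1)/2}\text{ for }t_i<t\le t_{i+1}.$$

**Part 1.** Let $t_{i+1}=t_i+\lceil\exp(ci^{1-\gamma}/4)\rceil$. Then $J_n\le1+(4c^{-1}\log n)^{1/(1-\gamma)}$. Since $A(i)-1\ge ci^{1-\gamma}$,
$$\sum_{t\ge1}F(t)\le1+2\sum_{i\ge1}e^{-ci^{1-\gamma}/4}<\infty.$$

**Part 2.** Let $t_i=i^2$. Then $J_n\le\sqrt n$, and $F(t)\to0$ for every profile. $\square$
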